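\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\SE}{\mathsf{SE(3)}}
\newcommand{\Ree}{\mathbb{R}}
\newcommand{\tr}[1]{\mathrm{tr}[#1]}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf A Passivity Proof of Ultimate Boundedness\\ for Geometric Adaptive Control of a Quadrotor UAV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper gives a short proof of the ultimate boundedness theorem of Bisheban and Lee for a quadrotor controlled with two multilayer neural networks. As in their work, the approximation residuals and the commanded acceleration are bounded, the control law is well defined along the motion, and the initial attitude error is below $90^\circ$. Under two scalar damping inequalities and a sufficiently large attitude gain, the tracking and weight errors are uniformly ultimately bounded. Increasing the gains makes the bound on the original gain-weighted error measure arbitrarily small. The proof rests on an exact passivity property of the adaptive law, and one estimate serves both the position and the attitude. All gains admitted by the original conditions are covered for motions that remain in the domain used in the original proof, and an example shows that those conditions alone do not suffice.
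\end{abstract}

\section{Introduction}

A quadrotor unmanned aerial vehicle (UAV) flying outdoors is subject to aerodynamic forces and moments that are difficult to model. Neural networks trained during flight are a common remedy. However, a multilayer network is nonlinear in its weights, and this complicates the stability analysis of a vehicle whose position and attitude are already coupled.

Several results are available on the special Euclidean group $\SE$. In~\cite{LLM}, a geometric tracking controller is introduced for the undisturbed vehicle, and in~\cite{GLL}, integral terms are added for constant disturbances. In~\cite{BL}, Bisheban and Lee augment the controller of~\cite{LLM} with two neural networks. Their Proposition~1 asserts that all errors are uniformly ultimately bounded, with a bound that can be reduced arbitrarily. The extended version~\cite{BLJ} states the result as the existence of suitable gains.

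The proof in~\cite{BL} expands each network about its current weights in order to compare it with an ideal network. The remainder grows with the network input. It is therefore necessary to bound that input, which involves the derivative of the computed attitude, and to absorb the resulting cross terms with three coupled $3\times3$ matrix inequalities. A recent analysis of a related controller~\cite{Gao} is also organized around weight errors and matrix conditions.

This paper shows that these steps can be omitted. We put the weight \emph{estimates} in the Lyapunov function instead of the weight errors. The contributions of the two layers then add up to exactly the network output, so no remainder appears and the network input drops out. What is left in each loop is a damped second-order system, which is estimated once.

The tools are classical. The form of the adaptive law goes back to~\cite{LYL}, and its leakage term to~\cite{IK}. Passivity of such laws in terms of the weight errors is studied in~\cite{LYL}, and state-strict passivity is made a design objective in~\cite{CL}. Our identity amounts to the usual cancellation with the comparison weights set to zero. The weighting of the potential that removes the cross term appears in~\cite{WK}. Treating the attitude first and the position afterwards follows the arguments for large initial errors in~\cite{LLM,GLL} and cascade analyses such as~\cite{ILZ}. The attitude identities are from~\cite{LLM}. Everything that is used is proved below.

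In short, the contribution is a proof of the theorem of~\cite{BL,BLJ} with no Taylor expansion, no bound on the network inputs or on the computed angular velocity, and no matrix inequality. It also establishes that the attitude error stays below $90^\circ$, which~\cite{BL} uses without proof. Two points in the statement of~\cite{BL} require correction, as explained in Section~\ref{sec:relation}.

\section{Quadrotor Dynamics under Disturbance}

Let $x,v\in\Ree^3$ be the position and velocity of the vehicle, $R\in\SO$ its attitude, and $\Omega\in\Ree^3$ its body angular velocity. With mass $m$ and symmetric positive-definite inertia matrix $J$, the design model of~\cite{BL} is
\begin{gather}
\dot x=v,\qquad m\dot v=mge_3-fRe_3-\Delta_1,\label{eqn:trans}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M_c-\Delta_2.\label{eqn:rot}
\end{gather}
The inputs are the thrust $f\in\Ree$ and the moment $M_c\in\Ree^3$, while $\Delta_1,\Delta_2\in\Ree^3$ are unknown. Here $e_1,e_2,e_3$ is the standard basis, $\hat yz=y\times z$, and $\vee$ inverts the hat map. Norms are Euclidean or Frobenius, and $\lambda_m,\lambda_M$ denote the smallest and largest eigenvalues. The index $i=1$ stands for position and $i=2$ for attitude.

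\section{Geometric Adaptive Controller}

\subsection{Tracking Problem Formulation}

A smooth position command $x_d(t)$ with $\norm{m\ddot x_d-mge_3}\le B_0$ and a smooth unit heading vector $b_{1d}(t)$ are given. With $e_x=x-x_d$ and $e_v=v-\dot x_d$, the controller of~\cite{BL} is
\begin{align}
A&=\bar\Delta_1-k_xe_x-k_ve_v-mge_3+m\ddot x_d,\label{eqn:A}\\
f&=-A^TRe_3,\label{eqn:f}\\
M_c&=\bar\Delta_2-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega\nonumber\\
&\quad-J(\hat\Omega R^TR_c\Omega_c-R^TR_c\dot\Omega_c).\label{eqn:Mc}
\end{align}
The computed attitude is $R_c=[b_{2c}\times b_{3c},\,b_{2c},\,b_{3c}]$, where $b_{3c}=-A/\norm{A}$ and $b_{2c}$ is the unit vector along $b_{3c}\times b_{1d}$. Its angular velocity is $\Omega_c=(R_c^T\dot R_c)^\vee$. In terms of $R_e=R_c^TR$, the attitude errors are
\begin{gather*}
\Psi=\tfrac12\tr{I-R_e},\qquad e_R=\tfrac12(R_e-R_e^T)^\vee,\\
e_\Omega=\Omega-R_e^T\Omega_c.
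\end{gather*}

As in~\cite{BL}, we consider solutions on $t\ge0$ along which this controller is well defined. That is, $A\times b_{1d}\neq0$, and the states, the weights, $R_c$ and $\Omega_c$ are locally absolutely continuous. Differential relations are understood almost everywhere.

\subsection{Adaptive Neural Network Structure}

Network $i$ has $N_i$ hidden neurons and the activation $\sigma(z)=[1,\varsigma(z_1),\ldots,\varsigma(z_{N_i})]^T$, where $\varsigma(s)=1/(1+e^{-s})$. The Jacobian of $\sigma$ is written $\sigma'$. The input $x_{nn_1}$ consists of $1,x,v$, and $x_{nn_2}$ consists of $1$, the Euler angles of $R$, and $\Omega$. The hypothesis of~\cite{BL} on the disturbances is that, along the motion,
\begin{equation}
\Delta_i=W_i^T\sigma(V_i^Tx_{nn_i})+\varepsilon_i,\qquad\norm{\varepsilon_i}\le\varepsilon_N,\label{eqn:approx}
\end{equation}
for constant ideal weights $Z_i=\mathrm{diag}[W_i,V_i]$ with positive bounds $\norm{W_i}\le W_{M_i}$ and $\norm{Z_i}\le Z_{M_i}$. Since $\norm{\sigma}^2\le N_i+1$, this implies
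\begin{equation}
\norm{\Delta_i}\le d_i\equiv\sqrt{N_i+1}\,W_{M_i}+\varepsilon_N.\label{eqn:d}
\end{equation}

The adaptive terms are $\bar\Delta_i=\bar W_i^T\sigma(\bar z_i)$ with $\bar z_i=\bar V_i^Tx_{nn_i}$. Let $a_1=e_v+c_1e_x$ and $a_2=e_\Omega+c_2e_R$. Omitting the index $i$, the estimates evolve by
\begin{align}
\dot{\bar W}&=-\gamma_w[\sigma(\bar z)-\sigma'(\bar z)\bar z]a^T-(\kappa\gamma_w+\xi_w)\bar W,\label{eqn:Wdot}\\
\dot{\bar V}&=-\gamma_vx_{nn}a^T\bar W^T\sigma'(\bar z)-(\kappa\gamma_v+\xi_v)\bar V.\label{eqn:Vdot}
\end{align}
The scalars $\xi_w(t),\xi_v(t)\ge0$ represent gradient projection onto a ball about the origin, which removes the outward radial part of the update. The case $\xi_w=\xi_v=0$, with no projection, is also allowed. The law is printed in~\cite{BL} with $V^Tx_{nn}$ in place of $\bar z$. We read it with $\bar z$, since $V$ is unknown and the cancellation with~\cite[(41)]{BL} requires it. All gains $k_x,k_v,k_R,k_\Omega,c_i,\kappa_i,\gamma_{w_i},\gamma_{v_i}$ are positive.

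Let $\bar Z_i=\mathrm{diag}[\bar W_i,\bar V_i]$, $\tilde Z_i=Z_i-\bar Z_i$, and $\gamma_i=\max\{\gamma_{w_i},\gamma_{v_i}\}$. The error measure of~\cite[(121)]{BL} is
\begin{equation*}
\E=\norm{e_x}^2+\norm{e_v}^2+\norm{e_R}^2+\norm{e_\Omega}^2+\sum_{i=1}^2\frac{\norm{\tilde Z_i}^2}{\gamma_i}.
\end{equation*}
For any $0<\psi_1<1$ and any $r>0$, consider the initial conditions
\begin{equation}
\begin{gathered}
\Psi(0)\le\psi_1,\\
\norm{e_x(0)},\ \norm{e_v(0)},\ \norm{e_\Omega(0)},\ \norm{\bar Z_i(0)}\le r.
\end{gathered}\label{eqn:init}
\end{equation}
We prove uniform ultimate boundedness in the exponential form
\begin{equation}
\E(t)\le\delta+Ce^{-\alpha t},\qquad t\ge0.\label{eqn:UUB}
\end{equation}
The positive constants $\delta,\alpha,C$ are common to all solutions and disturbances under consideration. For given gains, $\delta$ and $\alpha$ do not depend on $r$.

\begin{prop}\label{prop:main}
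Consider the closed-loop system above, with \refeqn{approx} and \refeqn{init}, and let
\begin{equation}
mc_1<k_v,\qquad\lambda_M(J)c_2<k_\Omega.\label{eqn:gains}
\end{equation}

(i) Whatever the other gains are, \refeqn{UUB} holds for every sufficiently large $k_R$. An explicit sufficient condition is \refeqn{K}, and $\delta$ is given by \refeqn{delta}.

(ii) The bound $\delta$ can be made arbitrarily small. It suffices to multiply $k_x,k_v,\gamma_{w_1},\gamma_{v_1}$ by a large factor $\ell_1$, independent of $r$ and $\psi_1$, and then $k_R,k_\Omega,\gamma_{w_2},\gamma_{v_2}$ by a large factor $\ell_2$.

(iii) Suppose also that $mc_1<(1-\beta)k_v$, where $\beta=\sqrt{\psi_1(2-\psi_1)}$. Then, for every $k_R>0$ and any constants $e_{x_{\max}},B_1$, \refeqn{UUB} holds for the solutions that satisfy, at all times,
\begin{equation}
\begin{gathered}
\Psi\le\psi_1,\qquad\norm{e_x}\le e_{x_{\max}},\\
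\norm{m\ddot x_d-mge_3+\bar\Delta_1}\le B_1.
\end{gathered}\label{eqn:domain}
\end{equation}
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Relation to the Original Statement}\label{sec:relation}

This subsection is not used in the proof.

For any $k_x,k_v>0$, condition \refeqn{gains} is met by taking $c_1,c_2$ small. Thus (i) and (ii) give the theorem in the form of~\cite{BLJ}: suitable gains exist, and increasing the gains reduces the bound arbitrarily. Neither part assumes \refeqn{domain}.

The gain conditions of~\cite{BL} imply \refeqn{gains} and $mc_1<(1-\beta)k_v$, because the second diagonal entries of the matrices in~\cite[(117), (118)]{BL} must be positive. Moreover, the proof there takes \refeqn{domain} to hold at all times; see~\cite[(30), (76), (84)]{BL}. Hence (iii) covers every choice of gains and every solution treated by that proof. By (i), raising $k_R$, which preserves the conditions of~\cite{BL}, makes \refeqn{domain} unnecessary.

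The first correction is that the conditions of~\cite{BL}, which do not involve $\varepsilon_N$, cannot imply boundedness by themselves. Take any gains, $x_d=0$, $b_{1d}=e_1$, zero initial weights, and projection radii so small that $\norm{\bar\Delta_1}<mg$. Consider the free fall
\begin{equation*}
x=\tfrac12gt^2e_3,\quad R=\exp(\varphi\hat e_1),\quad\varphi=\tfrac\pi2(1-e^{-t^2}).
\end{equation*}
Since $a_1$ is parallel to $e_3$, so is $\bar\Delta_1$, by \refeqn{Wdot}. Therefore $A$ is a negative multiple of $e_3$, $R_c=I$, and all tracking errors vanish at $t=0$. As $\norm{A}=O(t^2)$, the thrust $f=\norm{A}\cos\varphi$ is bounded. This motion solves \refeqn{trans}--\refeqn{rot} for the bounded disturbances
\begin{equation*}
\Delta_1=-fRe_3,\qquad\Delta_2=M_c-J\dot\Omega-\Omega\times J\Omega.
\end{equation*}
They satisfy \refeqn{approx} with $Z_i=0$ and some $\varepsilon_N$. They can be written as functions of the network inputs, since each of $v$ and $R$ determines $t$. Yet $\norm{e_x}\to\infty$. One must therefore either choose the gains in view of the disturbance size, as in (i), or restrict the solutions, as in (iii).

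The second correction concerns the value $C_5/\nu$ given for the ultimate bound in~\cite[(121)]{BL}. In the notation of that paper, $C_5\ge\kappa_1Z_{M_1}^2/2$ and $\nu\le\lambda_m(\mathcal N_1)/\lambda_M(\mathcal N_1')\le2\kappa_1/m$. Hence $C_5/\nu\ge mZ_{M_1}^2/4$ for all gains, and it cannot be made arbitrarily small. We replace it by $\delta$, which bounds the same quantity $\E$ and can be.

\appendix

\subsection{Identities}

For either network, define
\begin{equation*}
\V_0=\frac{\norm{\bar W}^2}{2\gamma_w}+\frac{\norm{\bar V}^2}{2\gamma_v}.
\end{equation*}
From \refeqn{Wdot}--\refeqn{Vdot}, $\xi_w,\xi_v\ge0$, and $\bar V^Tx_{nn}=\bar z$,
\begin{align*}
\gamma_w^{-1}\tr{\bar W^T\dot{\bar W}}&\le-a^T\bar W^T[\sigma(\bar z)-\sigma'(\bar z)\bar z]-\kappa\norm{\bar W}^2,\\
\gamma_v^{-1}\tr{\bar V^T\dot{\bar V}}&\le-a^T\bar W^T\sigma'(\bar z)\bar z-\kappa\norm{\bar V}^2.
\end{align*}
The terms with $\sigma'$ cancel in the sum, which leaves the passivity property
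\begin{equation}
\dot\V_0\le-a^T\bar\Delta-\kappa\norm{\bar Z}^2.\label{eqn:passive}
\end{equation}

Next, let $R_e$ be the rotation by $\varphi\in[0,\pi]$ about a unit vector $n$. Rodrigues' formula gives $\Psi=1-\cos\varphi$, $e_R=n\sin\varphi$, and $e_3^TR_ee_3\ge\cos\varphi$. In particular $\norm{e_R}^2=\Psi(2-\Psi)\le1$. If $\Psi\le1$, it follows that
\begin{equation}
\tfrac12\norm{e_R}^2\le\Psi\le\norm{e_R}^2,\quad1-(e_3^TR_ee_3)^2\le\norm{e_R}^2.\label{eqn:geom}
\end{equation}
Also $\dot R_e=R_e\hat\Omega-\hat\Omega_cR_e=R_e\hat e_\Omega$. Taking the trace, and then the norm of the skew-symmetric part, we obtain
\begin{equation}
\dot\Psi=e_R^Te_\Omega,\qquad\norm{\dot e_R}\le\norm{e_\Omega}.\label{eqn:kin}
\end{equation}

\subsection{Common Error Dynamics}

It is verified in the next two subsections that, while $\Psi\le1$, both loops have the form
\begin{equation}
\begin{gathered}
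\M\dot q=-kp-hq+\bar\Delta-u,\qquad a=q+cp,\\
\dot\Phi=p^Tq,\quad\norm{\dot p}\le\norm{q},\quad\tfrac12\norm{p}^2\le\Phi\le\norm{p}^2,
\end{gathered}\label{eqn:loop}
\end{equation}
with the entries of Table~\ref{tab:loops}. We omit the index $i$ in this subsection.

\begin{table}[h]\centering
\caption{Notations for the two loops}\label{tab:loops}
\begin{tabular}{cccccccc}\hline
$i$&$p$&$q$&$\Phi$&$\M$&$k$&$h$&$u$\\\hline
$1$&$e_x$&$e_v$&$\frac12\norm{e_x}^2$&$mI$&$k_x$&$k_v$&$\Delta_1+\X$\\
$2$&$e_R$&$e_\Omega$&$\Psi$&$J$&$k_R$&$k_\Omega$&$\Delta_2$\\\hline
\end{tabular}
\end{table}

Let $\lambda=\lambda_M(\M)$ and $\mu=h-c\lambda$, which is positive by \refeqn{gains}. Define
\begin{align*}
\V&=\tfrac12q^T\M q+cp^T\M q+(k+ch)\Phi+\V_0,\\
\Q&=ck\norm{p}^2+\mu\norm{q}^2+\kappa\norm{\bar Z}^2.
\end{align*}
Completing the square and using $\frac12p^T\M p\le\lambda\Phi$,
\begin{equation}
\V\ge\tfrac12a^T\M a+(k+c\mu)\Phi+\V_0.\label{eqn:lower}
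\end{equation}
Since $\norm{q}^2\le2\norm{a}^2+2c^2\norm{p}^2$, this yields
\begin{equation}
\norm{p}^2+\norm{q}^2+\tfrac2\gamma\norm{\bar Z}^2\le L\V,\label{eqn:L}
\end{equation}
where $L=\max\{4,\,4/\lambda_m(\M),\,(2+4c^2)/k\}$. In the other direction, $cp^T\M q\le\frac\lambda2(\norm{q}^2+c^2\norm{p}^2)$ and $c\lambda<h$ give $\V\le\lambda\norm{q}^2+(k+2ch)\norm{p}^2+\V_0$. From this, and from the Cauchy--Schwarz inequality, respectively,
\begin{equation}
2\nu\V\le\Q,\qquad\norm{a}^2\le G\Q,\label{eqn:compare}
\end{equation}
where
\begin{equation*}
\nu=\min\Big\{\frac{ck}{2(k+2ch)},\frac{\mu}{2\lambda},\kappa\gamma_w,\kappa\gamma_v\Big\},\quad G=\frac ck+\frac1\mu.
\end{equation*}

Along \refeqn{loop},
\begin{align*}
\dot\V&=a^T(-kp-hq+\bar\Delta-u)+c\dot p^T\M q\\
&\quad+(k+ch)p^Tq+\dot\V_0.
\end{align*}
The terms in $p^Tq$ cancel, \refeqn{passive} removes $a^T\bar\Delta$, and $\dot p^T\M q\le\lambda\norm{q}^2$. Thus
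\begin{equation}
\dot\V\le-\Q+\norm{a}\norm{u}.\label{eqn:diss}
\end{equation}
Suppose that, for some constants $\theta>0$ and $D$,
\begin{equation}
\norm{a}\norm{u}\le(1-\theta)\Q+D\sqrt{G\Q}.\label{eqn:test}
\end{equation}
Then $D\sqrt{G\Q}\le\frac\theta2\Q+\frac{GD^2}{2\theta}$ and \refeqn{compare} give
\begin{equation}
\dot\V\le-\theta\nu(\V-\rho),\qquad\rho=\frac{GD^2}{2\theta^2\nu}.\label{eqn:decay}
\end{equation}
It remains to check \refeqn{test} for each loop.

\subsection{Position Error Dynamics}

In this subsection, suppose that there are $\eta$ and $T$ with
\begin{equation}
\Psi\le1\ \text{ for }t\ge0,\qquad\norm{e_R}\le\eta\ \text{ for }t\ge T.\label{eqn:eta}
\end{equation}
Let $\X=A-(A^TRe_3)Re_3$ be the part of $A$ normal to the thrust axis. Then $-fRe_3=A-\X$, and \refeqn{trans} and \refeqn{A} give
\begin{equation*}
m\dot e_v=-k_xe_x-k_ve_v+\bar\Delta_1-(\Delta_1+\X).
\end{equation*}
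Together with $\dot e_x=e_v$, this is \refeqn{loop}. Since $A=-\norm{A}R_ce_3$, \refeqn{geom} shows that $\norm{\X}\le\norm{A}\norm{e_R}$. By \refeqn{d},
\begin{equation*}
\norm{u_1}\le d_1+\norm{A}\norm{e_R}.
\end{equation*}
Apply the Cauchy--Schwarz inequality to \refeqn{A}, with $\norm{\bar\Delta_1}\le\sqrt{N_1+1}\norm{\bar Z_1}$, to get
\begin{equation*}
\norm{A}\le B_0+\sqrt{H\Q_1},\qquad H=\frac{k_x}{c_1}+\frac{k_v^2}{\mu_1}+\frac{N_1+1}{\kappa_1}.
\end{equation*}
Therefore
\begin{align}
\norm{a_1}\norm{u_1}&\le\norm{e_R}\sqrt{G_1H}\,\Q_1\nonumber\\
&\quad+(d_1+B_0\norm{e_R})\sqrt{G_1\Q_1}.\label{eqn:coupling}
\end{align}
For $t\ge T$, this gives \refeqn{test} with
\begin{equation}
\theta_1=1-\eta\sqrt{G_1H},\qquad D_1=d_1+B_0\eta.\label{eqn:theta}
\end{equation}

On $[0,T]$, we use only $\norm{e_R}\le1$. By \refeqn{L}, $\Q_1$ is at most a constant multiple of $\V_1$. So \refeqn{diss} and \refeqn{coupling} bound $\dot\V_1$ by a constant multiple of $1+\V_1$, and Gronwall's inequality bounds $\V_1$ on $[0,T]$ in terms of $r$ and $T$. Consequently, whenever \refeqn{test} holds for $t\ge T$ with some $\theta_1>0$, \refeqn{decay} yields
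\begin{equation}
\V_1(t)\le\rho_1+C'e^{-\theta_1\nu_1t},\qquad t\ge0,\label{eqn:V1}
\end{equation}
where $C'$ depends on the solution only through $r$ and $T$.

\subsection{Attitude Error Dynamics}

Differentiating $e_\Omega$ gives $\dot e_\Omega=\dot\Omega+\hat\Omega R^TR_c\Omega_c-R^TR_c\dot\Omega_c$. By \refeqn{rot} and \refeqn{Mc},
\begin{equation*}
J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+\bar\Delta_2-\Delta_2.
\end{equation*}
With \refeqn{geom} and \refeqn{kin}, this is \refeqn{loop}. By \refeqn{d} and \refeqn{compare}, condition \refeqn{test} holds with $\theta_2=1$ and $D_2=d_2$, so that $\rho_2=G_2d_2^2/(2\nu_2)$. Let $K=k_R+c_2\mu_2$. From \refeqn{lower} and \refeqn{decay},
\begin{equation}
K\Psi(t)\le\V_2(t)\le\rho_2+(\V_2(0)-\rho_2)e^{-\nu_2t},\label{eqn:V2}
\end{equation}
provided that $\Psi\le1$ on $[0,t]$. Since $k_R+c_2k_\Omega=K+c_2^2\lambda_2$, \refeqn{init} gives $\V_2(0)\le K\psi_1+S$, where
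\begin{equation*}
S=\lambda_2(r+c_2)^2+\frac{r^2}{2\min\{\gamma_{w_2},\gamma_{v_2}\}}.
\end{equation*}

If $\Psi\le1$ at all times, then \refeqn{V2} gives $\V_2\le2\rho_2$ after a time $T$ that is common to all initial conditions \refeqn{init}. As $\norm{e_R}^2\le2\Psi$, \refeqn{eta} then holds with
\begin{equation*}
\eta=2\sqrt{\rho_2/K}.
\end{equation*}

\subsection{Stability Proof for Quadrotor Dynamics}

By \refeqn{L} and $\norm{\tilde Z_i}^2\le2\norm{\bar Z_i}^2+2Z_{M_i}^2$, the estimates \refeqn{V1} and \refeqn{V2} imply \refeqn{UUB} with $\alpha=\min\{\theta_1\nu_1,\nu_2\}$ and
\begin{equation}
\delta=\sum_{i=1}^2\Big(L_i\rho_i+\frac{2Z_{M_i}^2}{\gamma_i}\Big).\label{eqn:delta}
\end{equation}
So we need only that $\Psi\le1$ at all times, and that $\theta_1>0$.

\emph{Part (i).} Suppose that
\begin{equation}
K>\max\Big\{\frac{S}{1-\psi_1},\ 4G_1H\rho_2\Big\}.\label{eqn:K}
\end{equation}
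This holds for all large $k_R$, since the right side does not increase with $k_R$. The first entry gives $\V_2(0)<K$. The second gives $\rho_2<K$, because $G_1H\ge1$. At a first time with $\Psi=1$, \refeqn{V2} would give $K\le\max\{\V_2(0),\rho_2\}<K$. Hence $\Psi<1$ at all times. The second entry also says that $\eta\sqrt{G_1H}<1$, so $\theta_1>0$ in \refeqn{theta}.

\emph{Part (ii).} Multiplying $k,h,\gamma_w,\gamma_v$ in one loop by $\ell\ge1$ preserves \refeqn{gains} and divides $G$ by at least $\ell$. It does not decrease $\nu$, and does not increase $L$ or $S$. Fix $\ell_1$ and let $\ell_2\to\infty$. Then $K\to\infty$, while $\rho_2$, $\eta$ and $1/\gamma_2$ tend to zero. Thus \refeqn{K} eventually holds, and
\begin{equation*}
\delta\to\frac{L_1G_1d_1^2}{2\nu_1}+\frac{2Z_{M_1}^2}{\gamma_1}.
\end{equation*}
This limit is $O(1/\ell_1)$, and it does not involve $r$ or $\psi_1$.

\emph{Part (iii).} Here $\Psi<1$ by assumption. From \refeqn{domain}, $\norm{e_R}\le\beta$ and $\norm{A}\le B_1+k_xe_{x_{\max}}+k_v\norm{e_v}$. For $t\ge T$, the last term contributes to $\norm{a_1}\norm{u_1}$ at most
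\begin{equation*}
k_v\norm{a_1}\norm{e_v}\norm{e_R}\le\beta k_v\norm{e_v}^2+\eta c_1k_ve_{x_{\max}}\norm{e_v}.
\end{equation*}
Since $\norm{e_v}^2\le\Q_1/\mu_1\le G_1\Q_1$, condition \refeqn{test} holds with
\begin{gather*}
\theta_1=1-\beta k_v/\mu_1,\\
D_1=d_1+\eta[B_1+(k_x+c_1k_v)e_{x_{\max}}]
\end{gather*}
in place of \refeqn{theta}. As $\mu_1=k_v-mc_1$, the inequality $\theta_1>0$ is exactly $mc_1<(1-\beta)k_v$. This completes the proof.

\end{document}
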